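# Context-Free Yields of Finite-Attribute Composition Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A composition system describes objects by saying which parts may be put together. A context-free grammar works in the opposite direction, by saying how a symbol may be taken apart. Geman, Potter, and Chi ([3]), who introduced composition systems, showed when the two descriptions agree. Suppose that there are finitely many terminals and labels, that every object carries one of finitely many "attribute" values, and that the attributes of the parts determine both whether the parts bind and the attribute of the whole. Then a context-free grammar on the attribute values generates the same strings as the system.

This is Proposition 3.1 of [3], which we take to be that paper's main theorem. One qualification, not made there, is needed. The grammar has finitely many productions only when the number of parts in a composition is bounded. Without such a bound, "grammar" must be read as allowing infinitely many productions (§3.3).

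The bounded case is a form of the classical theorem that recognizable tree languages have context-free yields (Mezei and Wright [8], Thatcher [10]; see also Engelfriet [1], Theorem 3.28, and Gécseg and Steinby [2], §3.2). The familiar proofs pass through an intermediate structure: derivation trees, a regular tree grammar, or the least solution of a system of equations.

This note gives a proof that needs none of these. If productions are read backwards, then one step of the grammar is one step of the composition system, seen through the attributes. This single observation gives both inclusions at once, for the very grammar used in [3], with or without a bound on the number of parts.

The ingredients are standard. Reading productions backwards is the "reduction" of bottom-up parsing (cf. Knuth [7]). A map that matches the steps of two systems is a bisimulation (Park [9]; for tree automata, see Högberg, Maletti, and May [5]). What is offered here is only the economy gained by applying these ideas directly to strings of objects.

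Section 2 shows the idea in an example, and §3 contains the proof. For completeness, §4 gives a short proof of the only other numbered result in [3]: with countably many labels and measurable rules, the set of objects is measurable.

## 2 Example: Assembling a Corner

Take two primitives, a horizontal stroke $h$ and a vertical stroke $v$, with attributes 1 and 2 respectively. Two objects that both have attribute 1, or both have attribute 2, may bind to form a "line," which inherits that attribute. An object with attribute 2 followed by one with attribute 1 may bind to form a "corner," with attribute 3. Here is one way to assemble the string $v,v,h,h$:

| objects | attributes |
|---|---|
| $v,\ v,\ h,\ h$ | $2\,2\,1\,1$ |
| $\mathrm{line}(v,v),\ h,\ h$ | $2\,1\,1$ |
| $\mathrm{line}(v,v),\ \mathrm{line}(h,h)$ | $2\,1$ |
| $\mathrm{corner}(\mathrm{line}(v,v),\mathrm{line}(h,h))$ | $3$ |

Someone who sees only the right-hand column knows exactly which moves are available on the left, and what each would do to the right-hand column. Read upwards, that column is a derivation using the productions $3\to 21$, $1\to 11$, and $2\to 22$. The general proof says no more than this.

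## 3 Composition Rules and Productions

### 3.1 Objects and Attributes

The definitions are those of [3]. For a set $X$, let $X^*$ be the set of finite *nonempty* strings over $X$. Fix a set $T$ of terminals and a set $N$ of labels. The set $\Theta$ of labeled trees consists of the terminals and the finite ordered trees $l(\alpha^*)$, with root label $l\in N$ and string of daughter subtrees $\alpha^*\in\Theta^*$. The *yield* $y(\omega)\in T^*$ lists the leaves of $\omega$ from left to right.

> **Definition.** A **composition system** assigns to each $l\in N$ a function $B_l:\Theta^*\to\mathcal R_l$ and a set $\mathcal S_l\subseteq\mathcal R_l$. Its set of **objects**, $\Omega$, is defined recursively: terminals are objects, and $l(\alpha^*)$ is an object exactly when $\alpha^*\in\Omega^*$ and $B_l(\alpha^*)\in\mathcal S_l$.

A *binding* changes a string of objects by replacing a block $\alpha^*$ of consecutive entries with $l(\alpha^*)$, provided that $B_l(\alpha^*)\in\mathcal S_l$. For $w\in T^*$ and $\omega\in\Omega$,

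$$y(\omega)=w\iff \omega\text{ is reached from }w\text{ by zero or more bindings.}\tag{1}$$

Indeed, bindings do not disturb the leaves. Conversely, removing nonterminal roots one at a time turns $\omega$ into $y(\omega)$, and each removal undoes a binding.

> **Definition.** Let $\mathcal A$ be a function on $\Omega$ with finite range $K$, applied to strings entry by entry. It is an **attribute function** if there are functions $A_l$ on $K^*$ such that
> $$\mathcal A(l(\alpha^*))=A_l(\mathcal A(\alpha^*))\qquad\text{for all } l(\alpha^*)\in\Omega.\tag{2}$$
> **Binding depends only on attributes** if there are functions $\bar B_l$ on $K^*$ such that
> $$B_l(\alpha^*)=\bar B_l(\mathcal A(\alpha^*))\qquad\text{for all } l\in N,\ \alpha^*\in\Omega^*.\tag{3}$$

### 3.2 The Grammar and Its Yield

Assume (2) and (3), and regard the elements of $K$ as symbols distinct from the terminals. Let $G$ be the grammar with terminals $T$, a new start symbol $S$, nonterminals $\{S\}\cup K$, and productions

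$$\begin{array}{lll}
\text{(a)} & S\to k & \text{for } k\in K,\\
\text{(b)} & A_l(k^*)\to k^* & \text{for } l\in N,\ k^*\in K^* \text{ with } \bar B_l(k^*)\in\mathcal S_l,\\
\text{(c)} & \mathcal A(t)\to t & \text{for } t\in T.
\end{array}$$

Every $k^*\in K^*$ equals $\mathcal A(\alpha^*)$ for some $\alpha^*\in\Omega^*$. So, by (2) and (3), the productions (b) are exactly those of the form $\mathcal A(l(\alpha^*))\to\mathcal A(\alpha^*)$ with $l(\alpha^*)\in\Omega$. In particular their left sides lie in $K$, and $G$ is the grammar of [3].

**Proposition 3.1** *Consider a composition system with $T$ and $N$ finite, with an attribute function $\mathcal A$, and with binding that depends only on attributes. For each $k\in K$, the terminal strings derived from $k$ in $G$ are exactly the yields of the objects with attribute $k$. Hence $G$, whose set of productions may be infinite, generates $y(\Omega)$.*

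**Proof.** Call it a *reduction* to apply a production (b) backwards. For every $x\in\Omega^*$,

$$\{\mathcal A(x') : x' \text{ comes from } x \text{ by one binding}\}=\{u : u\text{ comes from }\mathcal A(x)\text{ by one reduction}\}.\tag{4}$$

To see this, note that a move on either side is a choice of a block of positions and a label $l$. By (3) the same choices are allowed on the two sides, and by (2) they give the same result.

Fix $w\in T^*$. Applying (4) repeatedly, the strings reached from $\mathcal A(w)$ by reductions are exactly the images under $\mathcal A$ of the strings reached from $w$ by bindings. Now look at strings of length one. By (1), $\mathcal A(w)$ reduces to $k$ if and only if $w$ is the yield of an object with attribute $k$. But $\mathcal A(w)$ reduces to $k$ if and only if $k$ derives $w$, since the steps (c) of a derivation create only terminals and can be left for last. $\square$

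**Remarks.**

1. The lengths of the right sides in (b) are the numbers of daughters that occur in objects. Since $T$ and $K$ are finite, $G$ has finitely many productions if and only if these numbers are bounded. In that case $y(\Omega)$ is a context-free language in the usual sense.

2. The proof in [3] makes two recursive constructions, from derivation trees to objects and back. At each node, the first must select an object that witnesses the production, and then exchange that object's daughters for the ones already built. Reading upwards makes the exchange unnecessary, since the objects to be bound are already present in $x$. And since (4) is an equality, there is no converse to prove.

3. The closest argument that we know, and the shortest in print, is Engelfriet's ([1], Theorem 3.28). It starts from a regular tree grammar and replaces the right side of each rule by its yield, leaving the equality of languages to the reader. To obtain Proposition 3.1 in this way, one must first present $\Omega$ by a regular tree grammar and prove that presentation correct. One must then compare its derivations with those of the string grammar. The proof above keeps only a comparison of steps, which, because it runs upwards, applies to the composition rules themselves.

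4. The algebraic route (Mezei and Wright [8]) writes the attribute classes as the least solution of a system of equations and transports that solution through $y$. It then identifies least solutions with generated languages (Ginsburg and Rice [4]). None of these three steps is used here.

### 3.3 Unbounded Compositions

The qualification about infinitely many productions cannot be dropped. Take $T=\{t\}$, $N=\{l\}$, and $\mathcal S_l=\{1\}$, and let

$$B_l(\alpha^*)=\begin{cases}1&\text{if }\alpha^*\text{ consists of }2^j\text{ copies of }t\text{, for some }j\ge1,\\ 0&\text{otherwise.}\end{cases}$$

Give $t$ attribute 0 and every other object attribute 1. Then (2) holds with $A_l\equiv1$, and (3) holds with $\bar B_l$ the indicator of the strings of $2^j$ zeros, $j\ge 1$. The yield is

$$y(\Omega)=\{t^{2^j}:j\ge0\}.$$

By the pumping lemma (see Hopcroft and Ullman [6]), if a finite context-free grammar generates infinitely many strings, then their lengths include an infinite arithmetic progression. The powers of two include none. So this system satisfies every hypothesis of Proposition 3.1 of [3], and yet no finite context-free grammar has its yield.

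On the other hand, once infinitely many productions are allowed, every language has *some* grammar: list $S\to w$ for each of its strings $w$. The content of the result is therefore that the particular grammar $G$ works, and this is what was proved above.

## 4 Measurability of the Set of Objects

Now drop the attributes. Let $N$ be countable and let $T$ be any measurable space. The *skeleton* of a tree is what remains when the labels of its leaves are erased. If a skeleton $s$ has $n_s$ leaves, then the yield identifies the set $\Theta_s$ of trees having that skeleton with $T^{n_s}$. Give $\Theta_s$ the product $\sigma$-algebra.

As in [3], let $\mathcal F$ consist of the subsets of $\Theta$ that meet every $\Theta_s$ in a measurable set. Let $\mathcal F^*$ consist of the subsets of $\Theta^*$ that meet every $\Theta^n$ in a member of the product $\sigma$-algebra $\mathcal F^n$.

**Proposition 4.1** *Suppose that, for each $l\in N$, the set $\mathcal R_l$ is a measurable space, $\mathcal S_l$ is a measurable subset, and $B_l$ is $\mathcal F^*$-measurable. Then $\Omega\in\mathcal F$.*

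**Proof.** We show by induction on $s$ that $\Omega_s=\Omega\cap\Theta_s$ is measurable. If $s$ is a single leaf, then $\Omega_s=T$. If $s=l(s_1,\dots,s_n)$, then removing the root identifies $\Theta_s$ with the subspace $\Theta_{s_1}\times\dots\times\Theta_{s_n}$ of $\Theta^*$. The $\sigma$-algebras agree, since each is the product $\sigma$-algebra on the leaves. Under this identification, the definition of an object reads

$$\Omega_s=(\Omega_{s_1}\times\dots\times\Omega_{s_n})\cap B_l^{-1}(\mathcal S_l),$$

and the right side is measurable. $\square$

**Remark.** The partition by skeletons is taken from [3]. The induction replaces the indexing of nodes, leaves, and subtree maps carried out there.
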